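\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}

\title{Ensembles of Random Partition-Based Classifiers under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Tsybakov's margin condition, a classifier can converge much faster than the regression estimate behind it. Whether Mondrian forests attain these fast rates was left open when their minimax theory was introduced in 2017. We settle the question for H\"older exponents $\beta\le1$, for Mondrian forests and all their oblique (STIT) variants, by determining the worst-case excess risk over the Audibert--Tsybakov class up to constant factors. The answer depends on how the trees are combined. In dimension $d$ with margin exponent $\alpha\le d/\beta$, a majority vote of an odd number $M$ of trees is minimax-optimal if and only if $M>d(\alpha-1)-1$. Averaging the leaf frequencies requires polynomially many trees once $\alpha>1+2/d$, and it is suboptimal for every ensemble size once $(d-2)\alpha\ge d+2$. The proofs adapt a union-of-cells discrepancy from the theory of covariate shift.
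\end{abstract}

\section{Introduction}

A binary classification problem satisfies a margin condition when few feature vectors have a conditional class probability close to $1/2$ \cite{MT}. Suppose this probability is $\beta$-H\"older on $\R^d$, the margin exponent is $\alpha$, and the features have a density bounded above and below on a regular support. Audibert and Tsybakov \cite{AT} showed that, for $\alpha\beta\le d$, the minimax excess risk from $n$ samples is of order
\begin{equation}\label{eq:minimax}
n^{-\frac{\beta(1+\alpha)}{2\beta+d}}.
\end{equation}
For $\beta\le1$, histograms, kernel rules, and nearest-neighbor rules attain this rate \cite{KK,CD}.

Among random forests, minimax theory is most developed for Mondrian forests \cite{LRT,MGS17,MGS20} and their generalization to oblique cuts, STIT forests \cite{OT}. Mourtada, Ga\"iffas, and Scornet \cite{MGS17} proved that the Mondrian forest classifier is optimal without a margin condition, and they left rates under a margin condition to future work. Regression bounds do not answer that question. Passing from mean squared error to excess risk by the comparison inequality of \cite{AT} recovers only a fraction $2/(2+\alpha)$ of the exponent in \eqref{eq:minimax}.

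The obstacle is that a random tree occasionally places the test point in a nearly empty leaf. This costs only a constant factor in mean squared error. A fast rate, however, requires that points far from the decision boundary are almost never misclassified, and a nearly empty leaf can misclassify any point.

Clemens-Sewall and O'Reilly \cite{CO} recently met a similar obstacle in regression under covariate shift. Their idea was to measure an ensemble by the inverse mass of the \emph{union} of the independent cells containing the test point. Each added partition makes a small union less likely, so more severe shifts call for larger ensembles. We apply this idea to classification without any shift. The level sets of the class probability act as target distributions, and the margin exponent acts as the severity.

We prove matching upper and lower bounds for three ways of combining $M$ trees. They give the following necessary and sufficient conditions for the rate \eqref{eq:minimax}, whatever the distribution of the cut directions (Corollary~\ref{cor:main}).
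\begin{center}
\begin{tabular}{ll}
\hline
Classifier & Minimax-optimal if and only if\\
\hline
Single tree & $\alpha<1+2/d$\\
Majority vote, $M$ odd & $M>d(\alpha-1)-1$\\
Kernel (pooled leaves) & $M>d(\alpha-1)/2$\\
Averaged frequencies, $M$ bounded & $\alpha<1+2/d$\\
Averaged frequencies, best choice of $M=M_n$ & $(d-2)\alpha<d+2$\\
\hline
\end{tabular}
\end{center}
For example, let $d=10$, $\beta=1$, and $\alpha=3$. The comparison inequality guarantees $n^{-2/15}$. An optimally tuned tree has rate $n^{-22/75}$, and no averaged forest improves on $n^{-14/45}$. A vote of $21$ trees attains the minimax rate $n^{-1/3}$.

\subsection{Voting and Averaging in Practice}

Breiman's forests classify by majority vote \cite{B01}. The scikit-learn implementation \cite{SK} averages the class frequencies in the leaves, as does the plug-in classifier analyzed in \cite{MGS17,MGS20}. The choice is often treated as immaterial, and Breiman's experiments with bagging found nearly identical error rates for the two \cite{B96}. Our results show that their worst-case rates can differ by a power of $n$. A small leaf reports an extreme frequency, which can outweigh many accurate frequencies close to $1/2$. In a vote it counts only once.

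\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\vol$ is Lebesgue measure. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The feature distribution is $\mu$, and its support is $S$.

Constants $c,C>0$, and those hidden by $\lesssim$, $\gtrsim$, and $\asymp$, may depend on $d$, the class parameters $\alpha,\beta,\Lambda$, the directional distribution $\phi$, and the order of any moment being bounded. For the voting and kernel classifiers they may also depend on the integer $K$ in the statement. They never depend on $n$, the lifetime $\lambda$, or the distribution within the class. For the averaging classifier they never depend on $M$.

\subsection{Related Work on Classification Rates and Small Cells}

Consistency of voting forests goes back to \cite{BDL}, and rates without a margin condition appear in \cite{MGS17,MGS20,GZ}. Hang, Liu, and Steinwart \cite{HLS} obtain rates under different noise assumptions for a forest whose trees are selected by their empirical performance. Gy\"orfi, Kroll, and Walk \cite{GKW} study a single random Voronoi partition under a margin condition.

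Small Mondrian cells are a known difficulty for inference \cite{CKU}. Bettinger, Portier, and Saumard \cite{BPS} prove a pointwise deviation bound for one Mondrian tree that degrades polynomially in the failure probability, and they point to small cells as the cause. Bonnet \cite{Bonnet} studies small cells of Poisson hyperplane tessellations with respect to volume and other size functionals. We need a bound with respect to $\mu$ that is uniform over irregular supports.

Two devices come from \cite{CO}: the union of cells, and the rewriting of an integral over test points as a sum over cells. Bounding the error of a vote by the probability that several voters err together is also a familiar device; see, for example, \cite{AHLZ}.

\subsection{Background on Random Partitions}

Our partitions divide $\R^d$ into convex cells, finitely many of which meet any bounded set. The cell containing $x$ is $Z_x$, and its diameter is $D_x$. Since $\mu$ will have a density, the assignment of cell boundaries does not matter.

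\begin{hypothesis}[Purely Random Ensemble]\label{h:part}
The partitions $\mathcal P^{(1)},\dots,\mathcal P^{(M)}$ are independent, identically distributed, and independent of the training data.
\end{hypothesis}

A superscript $m$ refers to $\mathcal P^{(m)}$. The union of the first $K$ cells at $x$ is $U_x^K=\bigcup_{m=1}^K Z_x^m$.

\subsection{Organization}

Section~\ref{s:disc} defines the small-cell discrepancy, and Section~\ref{s:general} relates the union of cells to classification error. Section~\ref{s:stit} bounds the discrepancy for STIT tessellations and derives the upper bounds. Section~\ref{s:example} gives matching lower bounds and the resulting ensemble sizes. The longer proofs follow the conclusion.

\section{Partition-based Small-Cell Discrepancies}\label{s:disc}

The discrepancy of \cite{CO} is the expected inverse source mass of $U_X^K$, with $X$ drawn from the target. Here the source is $\mu$, and the target is the restriction of $\mu$ to a set $A$. One inverse moment will not be enough, so we keep the entire lower tail.

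\begin{definition}
For a Borel set $A\subseteq S$, an integer $K\ge1$, and $s>0$, the \emph{small-cell discrepancy} is
\[
\Delta_K(A,s)=\int_A\Prob\big[\mu(U_x^K)\le s\big]\,d\mu(x).
\]
We also write $p_x(s)=\Prob[\mu(Z_x)\le s]$.
\end{definition}

A union is small only if all its members are small. By independence,
\begin{equation}\label{eq:product}
\Delta_K(A,s)\le\int_A p_x(s)^K\,d\mu(x).
\end{equation}
Summing over cells bounds $\Delta_1(A,s)$ by $s$ times the expected number of cells meeting $A$. The next lemma shows that this bound survives when each cell is cut once more, through the test point itself. We use it to gain the extra factor needed for a sharp threshold.

\begin{lemma}\label{l:aggregate}
Fix a partition in which $N(A)$ cells meet $A$. For every unit vector $v$ and every $s>0$,
\[
\mu\Big\{x\in A:\ \mu\big(Z_x\cap\{y:\langle y-x,v\rangle\le0\}\big)\le s\Big\}\le s\,N(A).
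\]
\end{lemma}

\begin{proof}
For a cell $Z$, let $F(a)=\mu(Z\cap\{y:\langle y,v\rangle\le a\})$. Since $F$ is nondecreasing, the points $x\in Z$ with $F(\langle x,v\rangle)\le s$ form an increasing union of sets $Z\cap\{\langle\cdot,v\rangle\le a\}$, each of mass at most $s$. Their total mass is therefore at most $s$. Now sum over the cells that meet $A$.
\end{proof}

\section{Risk Bounds for General Partition-based Classifiers}\label{s:general}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\R^d\times\{-1,1\}$, and let $f(x)=\E[Y\mid X=x]$. The expected excess risk of a classifier $g$ is
\[
\mathcal E(g)=\int|f(x)|\;\Prob[g(x)\ne\sign f(x)]\,d\mu(x),
\]
where the probability is over the data and the partitions. The label sum and the sample count in the $m$th leaf at $x$ are
\[
T_m=\sum_{i=1}^nY_i\mathbf 1_{X_i\in Z_x^m},\qquad N_m=\sum_{i=1}^n\mathbf 1_{X_i\in Z_x^m}.
\]
The tree estimate is $\hat f_m=T_m/N_m$ if $N_m>0$, and a fixed value $y_0\in[-1,0]$ otherwise. The choice $y_0=0$ ignores empty leaves, and $y_0=-1$ is the usual convention $0/0=0$ for labels in $\{0,1\}$. The \emph{voting}, \emph{averaging}, and \emph{kernel} classifiers are
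\[
g^{\rm vote}(x)=\sign\sum_{m=1}^M\sign T_m,\qquad
g^{\rm avg}(x)=\sign\sum_{m=1}^M\hat f_m,\qquad
g^{\rm ker}(x)=\sign\sum_{m=1}^MT_m .
\]
The last is the sign of the kernel estimator of \cite{Scornet,CO}. Each occurrence of $\sign 0$ may be resolved to $\pm1$ by any rule.

Fix $\alpha>0$, $\beta\in(0,1]$, and $\Lambda\ge1$. The following are the assumptions of \cite{AT}, with their constants merged into $\Lambda$.

\begin{hypothesis}[Smoothness]\label{h:smooth}
For all $x,y\in S$, $|f(x)-f(y)|\le\Lambda\|x-y\|^\beta$.
\end{hypothesis}

\begin{hypothesis}[Margin]\label{h:margin}
For all $t>0$, $\mu\{0<|f|\le t\}\le\Lambda t^\alpha$.
\end{hypothesis}

\begin{hypothesis}[Strong Density]\label{h:density}
The support $S$ lies in $[0,1]^d$, and $\mu$ has a density with values in $[1/\Lambda,\Lambda]$ on $S$. Moreover, $\vol(S\cap B(x,r))\ge r^d/\Lambda$ for all $x\in S$ and $0<r\le1$.
\end{hypothesis}

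In particular, $\mu(B(x,r))\ge br^d$ for such $x$ and $r$, where $b=\Lambda^{-2}$. Let $\mathcal R(g)$ be the supremum of $\mathcal E(g)$ over all distributions satisfying Hypotheses~\ref{h:smooth}--\ref{h:density}. When $\alpha\beta\le d$ and $\Lambda$ is large enough, every classifier has $\mathcal R(g)$ at least a constant multiple of \eqref{eq:minimax} \cite[Theorem 3.5]{AT}.

Our first bound shows that the union of $K$ cells controls both the kernel classifier and every sufficiently large vote.

\begin{theorem}\label{t:point}
Assume Hypotheses~\ref{h:part} and~\ref{h:smooth}. Let $g$ be the kernel classifier with $M=K$, or the voting classifier with any $M\ge2K-1$. For $x\in S$ and $0<t\le|f(x)|$,
\[
\Prob[g(x)\ne\sign f(x)]\le4^K\left(K\,\Prob\Big[\Lambda D_x^\beta>\frac t2\Big]+\E\exp\Big(-\frac{nt^2\mu(U_x^K)}{16K}\Big)\right).
\]
\end{theorem}

Section~\ref{s:pf-point} contains the proof.

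\section{Convergence Rates for STIT Classifiers}\label{s:stit}

\subsection{STIT Tessellation}

Let $\phi$ be an even probability measure on the unit sphere whose support spans $\R^d$. Give the hyperplanes $\{y:\langle y,v\rangle=\ell\}$, $\ell\in\R$, the measure $\phi(dv)\,d\ell$. In the STIT process \cite{NW}, each cell is independently split by the hyperplanes that meet it, at the rate given by this measure, until the \emph{lifetime} $\lambda$. If $\phi$ is uniform on the $2d$ signed coordinate vectors, the result is the Mondrian partition, with lifetime $\lambda/d$ in the convention of \cite{MGS20}.

From now on, the partitions are STIT tessellations with
\[
1\le\lambda\le n^{1/d},\qquad k:=n/\lambda^d\ge1 .
\]
A typical leaf contains on the order of $k$ training points.

For each fixed $x$, the cell $Z_x$ has the same law as the cell containing $x$ in the Poisson hyperplane tessellation of intensity $\lambda\,\phi(dv)\,d\ell$ \cite{OT}. Explicitly,
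\begin{equation}\label{eq:cell}
Z_x\overset{d}{=}\bigcap_{(v,\ell)\in\Xi}\{y:\langle y-x,v\rangle\le\ell\},
\end{equation}
where $\Xi$ is a Poisson process on $\mathbb S^{d-1}\times(0,\infty)$ with intensity $2\lambda\,\phi(dv)\,d\ell$. We call its points \emph{cuts}, with \emph{normal} $v$ and \emph{offset} $\ell$.

Fix linearly independent $u_1,\dots,u_d$ in the support of $\phi$. Write $y^{(j)}=\langle y,u_j\rangle$, and define the norm $|y|_*=\sum_j|y^{(j)}|$. The $2d$ sets
\begin{equation}\label{eq:caps}
W_j^\pm=\Big\{v\in\mathbb S^{d-1}:\ |\langle y,v\rangle\mp y^{(j)}|\le\frac{|y|_*}{4d}\text{ for all }y\Big\}
\end{equation}
are disjoint neighborhoods of the points $\pm u_j$, so each has positive $\phi$-mass.

\begin{lemma}\label{l:diam}
If each $W_j^\pm$ contains the normal of a cut with offset at most $\ell$, then $|y-x|_*\le2d\ell$ for all $y\in Z_x$. Consequently, $\E(\lambda D_x)^q\lesssim1$ for every $q>0$.
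\end{lemma}

\begin{proof}
Some coordinate $(y-x)^{(j)}$ has absolute value at least $|y-x|_*/d$. By \eqref{eq:caps}, one of the given cuts then has $\ell\ge\langle y-x,v\rangle\ge|y-x|_*/(2d)$. For the moments, note that the smallest offset with normal in $W_j^\pm$ is exponential with rate $2\lambda\phi(W_j^\pm)$.
\end{proof}

\subsection{STIT Small-Cell Discrepancy}

Let $A^+$ denote the closed $(1/\lambda)$-neighborhood of $A$.

\begin{proposition}\label{p:small}
Under Hypothesis~\ref{h:density}, for all $\tau>0$, $x\in S$, Borel $A\subseteq S$, and real $q\ge1$,
\[
p_x(\tau\lambda^{-d})\lesssim\tau^{1/d},\qquad
\int_Ap_x(\tau\lambda^{-d})^q\,d\mu(x)\lesssim\mu(A^+)\,(1\wedge\tau)^{1+q/d}.
\]
In particular, $\Delta_K(A,\tau\lambda^{-d})\lesssim\mu(A^+)(1\wedge\tau)^{1+K/d}$.
\end{proposition}

\begin{proof}
The claims are trivial for $\tau\ge b/2$. Otherwise put $s=\tau\lambda^{-d}$ and $\rho=(2\tau/b)^{1/d}/\lambda\le1$, so that $\mu(B(x,\rho))\ge2s$. If $\mu(Z_x)\le s$, some cut must have offset less than $\rho$. Hence $p_x(s)\le2\lambda\rho\lesssim\tau^{1/d}$.

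For the integral, we count these nearby cuts with the Mecke formula \cite[Theorem 4.1]{LP}. It states that $\E\sum_{z\in\Xi}F(z,\Xi)$ is the integral of $\E F(z,\Xi\cup\{z\})$ against the intensity of $\Xi$, for $F\ge0$. Thus
\begin{align*}
p_x(s)&\le\E\sum_{(v,\ell)\in\Xi}\mathbf 1_{\ell<\rho}\,\mathbf 1_{\mu(Z_x)\le s}
=2\lambda\int\!\!\int_0^\rho\Prob\big[\mu(Z_x\cap\{y:\langle y-x,v\rangle\le\ell\})\le s\big]\,d\ell\,\phi(dv)\\
&\le2\lambda\rho\int\Prob\big[\mu(Z_x\cap\{y:\langle y-x,v\rangle\le0\})\le s\big]\,\phi(dv).
\end{align*}
The right side depends only on the law of $Z_x$, so we may realize all the cells $Z_x$ in one Poisson hyperplane tessellation. Fubini's theorem and Lemma~\ref{l:aggregate} give
\[
\int_Ap_x(s)\,d\mu(x)\le2\lambda\rho\,s\,\E N(A).
\]
A ball of radius $1/\lambda$ is met by $H\sim\mathrm{Poisson}(2)$ hyperplanes, hence by at most $2^H$ cells, and $\E2^H=e^2$. Take a maximal subset of $A$ with pairwise distances greater than $1/\lambda$. The balls of radius $1/\lambda$ around its points cover $A$. The balls of half that radius are disjoint, lie in $A^+$, and each have mass at least $b(2\lambda)^{-d}$. Therefore $\E N(A)\lesssim\lambda^d\mu(A^+)$, which proves the case $q=1$.

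For $q>1$, bound $p_x(s)^{q-1}$ by the pointwise estimate. The last claim follows from \eqref{eq:product}.
\end{proof}

\subsection{STIT Classifier Convergence Rates}

All our rates are expressed through one function. For real $K>0$ and $k\ge1$, let
\begin{equation}\label{eq:psi}
\Psi_K(k)=\int_0^1t^\alpha\big(1\wedge(kt^2)^{-1-K/d}\big)\,dt\asymp
\begin{cases}
k^{-(1+\alpha)/2}&\text{if }2K>d(\alpha-1),\\
k^{-(1+\alpha)/2}\log(ek)&\text{if }2K=d(\alpha-1),\\
k^{-1-K/d}&\text{if }2K<d(\alpha-1).
\end{cases}
\end{equation}
In every case, $\Psi_K(k)\gtrsim k^{-(1+\alpha)/2}+k^{-1-K/d}$.

\begin{theorem}\label{t:vote}
Let $g$ be the STIT kernel classifier with $M=K$, or the STIT voting classifier with any $M\ge2K-1$. Then
\[
\mathcal R(g)\lesssim\lambda^{-\beta(1+\alpha)}+\Psi_K(k).
\]
\end{theorem}

\begin{proof}
Let $t$ range over the numbers $2^j\Lambda\lambda^{-\beta}$, $j\ge1$, that are less than $1$. Put $A_t=\{x\in S:t<|f(x)|\le2t\}$. The margin condition gives, for any classifier,
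\begin{equation}\label{eq:slice}
\mathcal E(g)\lesssim\lambda^{-\beta(1+\alpha)}+\sum_tt\int_{A_t}\Prob[g(x)\ne\sign f(x)]\,d\mu(x).
\end{equation}
By smoothness, $0<|f|\le3t$ on $A_t^+\cap S$. Hence
\begin{equation}\label{eq:level}
\mu(A_t^+)\lesssim t^\alpha .
\end{equation}
Set $Q=\alpha+8$, and insert Theorem~\ref{t:point} into \eqref{eq:slice}. By Lemma~\ref{l:diam} and Markov's inequality, the diameter term is $\lesssim(\lambda^{-\beta}/t)^Q$. It contributes
\begin{equation}\label{eq:biassum}
\sum_tt^{1+\alpha}(\lambda^{-\beta}/t)^Q\lesssim\lambda^{-\beta(1+\alpha)} .
\end{equation}
For the other term, Proposition~\ref{p:small} and \eqref{eq:level} give
\[
\int_{A_t}\E\exp\Big(-\frac{nt^2\mu(U_x^K)}{16K}\Big)d\mu(x)
=\int_0^\infty e^{-y}\,\Delta_K\Big(A_t,\frac{16Ky}{kt^2}\lambda^{-d}\Big)dy
\lesssim t^\alpha\big(1\wedge(kt^2)^{-1-K/d}\big).
\]
After multiplication by $t$, the dyadic sum is bounded by a constant times the integral in \eqref{eq:psi}.
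\end{proof}

For averaging, the real number $1+\alpha$ takes the place of $K$, however large the ensemble is. There is also a term for the influence of a single small leaf.

\begin{theorem}\label{t:avg}
Uniformly in $M\ge1$, the STIT averaging classifier satisfies
\[
\mathcal R(g^{\rm avg})\lesssim\lambda^{-\beta(1+\alpha)}+\Psi_{1+\alpha}(k)+M^{-\alpha}\Psi_1(k).
\]
\end{theorem}

We prove this in Section~\ref{s:pf-avg}.

\section{STIT Classifiers on Example Distributions}\label{s:example}

We now show that every term in these bounds is necessary. As in the minimax lower bound of \cite{AT}, the support consists of many small separated pieces. We take the pieces to be simplices, so that one cut can isolate a vertex. Let
\[
\Gamma=\Big\{y:\ y^{(j)}\ge0\text{ for all }j,\ \ \sum_jy^{(j)}\le a\Big\},
\]
with $a>0$ fixed so that $\Gamma\subseteq B(0,1/4)$. When $1/h$ is an integer, tile $[0,1]^d$ by cubes of side $h$, and place a \emph{piece} $z+h\Gamma$ at the center $z$ of each cube. Let $\mu_h$ be the uniform distribution on the union of the pieces. Each piece has mass $h^d$, and distinct pieces are at least $h/2$ apart.

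The measure $\mu_h$ satisfies Hypothesis~\ref{h:density} with a constant independent of $h$. Indeed, its density is $1/\vol(\Gamma)$. For $r\le4\sqrt d\,h$, shrinking the piece containing $x$ toward $x$ by the factor $1\wedge(2r/h)$ gives a subset of $S\cap B(x,r)$ of volume $\gtrsim r^d$. For larger $r\le1$, the ball contains $\gtrsim(r/h)^d$ whole cubes.

\begin{theorem}\label{t:lower}
Suppose $\alpha\beta\le d$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $d,\alpha,\beta,\phi$. The following hold for all $n\ge C$ and all $1\le\lambda\le n^{1/d}$.
\begin{enumerate}
\item[(a)] For the kernel classifier with $M=K$ and the voting classifier with $M=2K-1$,
\[
\mathcal R(g)\asymp\lambda^{-\beta(1+\alpha)}+\Psi_K(k).
\]
\item[(b)] Uniformly in $M\ge1$,
\[
\mathcal R(g^{\rm avg})\asymp\lambda^{-\beta(1+\alpha)}+\Psi_{1+\alpha}(k)+M^{-\alpha}\Psi_1(k).
\]
\end{enumerate}
\end{theorem}

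The proof, in Section~\ref{s:pf-lower}, uses only the marginals $\mu_h$. Call a classifier \emph{optimal} if $\mathcal R(g)$ is of order \eqref{eq:minimax} for some sequence of lifetimes $\lambda_n\in[1,n^{1/d}]$.

\begin{corollary}\label{cor:main}
Suppose $\alpha\beta\le d$ and $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item[(a)] Voting with a fixed odd $M$ is optimal if and only if $M>d(\alpha-1)-1$. In that case, voting with any sizes $M_n\ge M$ is also optimal.
\item[(b)] The kernel classifier with fixed $M$ is optimal if and only if $M>d(\alpha-1)/2$.
\item[(c)] Averaging with $M_n$ trees is optimal if and only if $(d-2)\alpha<d+2$ and
\[
M_n=\begin{cases}
\Omega(1)&\text{if }\alpha<1+2/d,\\
\Omega\big((\log n)^{1/\alpha}\big)&\text{if }\alpha=1+2/d,\\
\Omega\big(n^{\beta(\alpha-1-2/d)/(\alpha(2\beta+d))}\big)&\text{if }\alpha>1+2/d.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
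By Theorem~\ref{t:lower}, each risk is $\gtrsim\lambda^{-\beta(1+\alpha)}+k^{-(1+\alpha)/2}$. Optimality therefore forces $\lambda_n$ to be of order $n^{1/(2\beta+d)}$, and $k$ to be of order $n^{2\beta/(2\beta+d)}$. With this tuning, a classifier is optimal exactly when its remaining terms are $O(k^{-(1+\alpha)/2})$. The conditions now follow from \eqref{eq:psi}, since $2(1+\alpha)>d(\alpha-1)$ is equivalent to $(d-2)\alpha<d+2$. The second statement in (a) follows from Theorem~\ref{t:vote}.
\end{proof}

The optimal lifetime does not involve $\alpha$, so a vote with any $M_n\to\infty$ is optimal for all these margin exponents at once. Strictly below the threshold, optimizing Theorem~\ref{t:lower}(a) over $\lambda$ gives the slower rate
\[
n^{-\frac{\beta(1+\alpha)\kappa}{\beta(1+\alpha)+d\kappa}},\qquad\kappa=1+\frac Kd .
\]
When $(d-2)\alpha>d+2$, the same formula with $K=1+\alpha$ is the best rate of any averaged forest.

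\begin{remark}
The failure of \emph{large} averaged forests depends on the shape of the support. Suppose $S=[0,1]^d$ and the trees are Mondrian. Each side of $Z_x\cap S$ is at least the minimum of $1/2$ and an independent exponential variable of rate $\lambda/d$, so $\E\mu(Z_x)^{-1/2}\lesssim\lambda^{d/2}$. The function $\bar V$ in Section~\ref{s:pf-avg} is then $\lesssim k^{-1/2}$, and $k^{-(1+\alpha)/2}$ replaces $\Psi_{1+\alpha}(k)$ in Theorem~\ref{t:avg}.

\emph{Small} ensembles fail even on the cube. Take $X$ uniform, $f\equiv1/2$, and $\sign0=-1$. With probability $\gtrsim k^{-2}$, two opposite cuts have offsets below $1/(k\lambda)$ and every other direction has a cut with offset below $1/\lambda$. The cell then has volume $\lesssim1/n$. So $K$ given leaves are all empty with probability $\gtrsim k^{-2K}$, and at the standard lifetime a vote of $2K-1$ trees needs $K\ge(1+\alpha)/4$ to attain \eqref{eq:minimax}.
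\end{remark}

\section{Conclusion}

Mondrian and STIT forests attain the fast rates of Audibert and Tsybakov when they classify by majority vote. The required number of trees does not grow with the sample size, and it is determined exactly by the dimension and the margin exponent. The mechanism is the one identified in \cite{CO} for covariate shift: independent cells are unlikely to be small simultaneously. Averaging benefits from this only in part, and it can remain suboptimal with any number of trees.

Our results cover $\beta\le1$ and partitions that are independent of the data. We have not determined the exact ensemble size when the support is the whole cube. For smoother class probabilities, averaging also reduces bias \cite{MGS20,OT}, and it would be useful to know whether voting does so to the same extent.

\section{Proof of Theorem~\ref{t:point}}\label{s:pf-point}

\begin{proof}
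We count every tie as an error, so by symmetry we may assume $f(x)\ge t$. Condition on the first $K$ partitions, and suppose $\Lambda(D_x^m)^\beta\le t/2$ for each $m\le K$. Then $f\ge t/2$ on $U_x^K\cap S$. The function $w=\sum_{m\le K}\mathbf 1_{Z_x^m}$ takes values in $[1,K]$ on $U_x^K$ and vanishes elsewhere. Put $\theta=t/(4K)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
\E e^{-\theta Yw(X)}\le1-\theta\Big(\frac t2-\theta K\Big)\int w\,d\mu\le\exp\Big(-\frac{t^2\mu(U_x^K)}{16K}\Big).
\]
Now $T_1+\dots+T_K=\sum_iY_iw(X_i)$. Markov's inequality and a union bound over the diameters give
\[
\Prob[T_1+\dots+T_K\le0]\le K\,\Prob\Big[\Lambda D_x^\beta>\frac t2\Big]+\E\exp\Big(-\frac{nt^2\mu(U_x^K)}{16K}\Big).
\]
This proves the claim for the kernel classifier.

For the vote, let $I$ be the number of $m\le M$ with $T_m\le0$. An error forces $I\ge m_0:=\lceil M/2\rceil$, and $m_0\ge K$. Apply Markov's inequality to $\binom IK$. Since the $T_m$ are exchangeable,
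\[
\Prob[I\ge m_0]\le\frac{\binom MK}{\binom{m_0}K}\,\Prob[T_1\le0,\dots,T_K\le0]
\le\frac{\binom MK}{\binom{m_0}K}\,\Prob[T_1+\dots+T_K\le0].
\]
The ratio is at most $\prod_{i=0}^{K-1}\frac{2m_0-i}{m_0-i}$. Each factor is nonincreasing in $m_0\ge K$, so the ratio is at most $\binom{2K}K\le4^K$.
\end{proof}

\section{Proof of Theorem~\ref{t:avg}}\label{s:pf-avg}

\begin{proof}
We use \eqref{eq:slice}--\eqref{eq:biassum}, again with $Q=\alpha+8$. Fix $x\in A_t$. The argument uses only $|y_0|\le1$, so we may assume $f(x)>t$. Define
\[
\sigma=\frac1M\sum_m(N_m\vee1)^{-1/2},\qquad \bar D=\frac1M\sum_m(D_x^m)^\beta .
\]
Given the features and the partitions, $M^{-1}\sum_m\hat f_m$ equals a constant plus $\sum_iw_iY_i$, where
\begin{equation}\label{eq:weights}
w_i=\frac1M\sum_m\frac{\mathbf 1_{X_i\in Z_x^m}}{N_m\vee1}.
\end{equation}
The triangle inequality gives $\|w\|\le\sigma$. The fraction of empty leaves is also at most $\sigma$, so the conditional mean of $M^{-1}\sum_m\hat f_m$ is at least $t-2\sigma-\Lambda\bar D$.

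Suppose $\Lambda\bar D\le t/4$. If $\sigma\le t/8$, Hoeffding's inequality bounds the conditional error probability by $\exp(-t^2/(8\sigma^2))\lesssim(\sigma/t)^Q$. If $\sigma>t/8$, the bound $C(\sigma/t)^Q$ is trivial. By Jensen's inequality and Lemma~\ref{l:diam}, the event $\Lambda\bar D>t/4$ has probability $\lesssim(\lambda^{-\beta}/t)^Q$, so it is accounted for by \eqref{eq:biassum}.

Next we integrate over the features. A variable $N\sim\mathrm{Binomial}(n,p)$ satisfies $\Prob[N\le np/2]\le e^{-np/8}$, and hence $\E(N\vee1)^{-Q/2}\lesssim(1+np)^{-Q/2}$. Put
\[
V_m=(1+n\mu(Z_x^m))^{-1/2},\qquad \bar V(x)=\E V_1,\qquad\xi_m=1\wedge\frac{V_m}{Mt}.
\]
By Minkowski's inequality, the expectation of $\sigma^Q$ given the partitions is $\lesssim(M^{-1}\sum_mV_m)^Q$. The remaining error probability is therefore $\lesssim\E(1\wedge\sum_m\xi_m)^Q$. For independent nonnegative variables, Rosenthal's inequality \cite{Ros} states that $\E(\sum_m\xi_m)^Q\lesssim(\sum_m\E\xi_m)^Q+\sum_m\E\xi_m^Q$. Thus
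\begin{equation}\label{eq:ros}
\E\Big(1\wedge\sum_m\xi_m\Big)^Q\lesssim M\,\E\xi_1^Q+\Big(1\wedge\frac{\bar V(x)}t\Big)^Q .
\end{equation}

Let $G_u(x)=\Prob[V_1>u]$. It vanishes for $u\ge1$, and it is always at most $p_x(\lambda^{-d}/(ku^2))$. Write $\|\cdot\|_q$ for the $L^q$ norm with respect to $t^{-\alpha}\mu$ restricted to $A_t$. Proposition~\ref{p:small} and \eqref{eq:level} give
\begin{equation}\label{eq:G}
\|G_u\|_q\lesssim1\wedge(ku^2)^{-1/d-1/q},\qquad q\in\{1,Q\}.
\end{equation}

\emph{The first term of \eqref{eq:ros}.} We have $\E\xi_1^Q=\int_0^1Qy^{Q-1}G_{Mty}(x)\,dy$. By \eqref{eq:G} with $q=1$, and because $Q>2+2/d$,
\[
t^{-\alpha}\int_{A_t}\E\xi_1^Q\,d\mu\lesssim
\begin{cases}
1\wedge(kM^2t^2)^{-1-1/d}&\text{if }Mt\le1,\\
k^{-1-1/d}(Mt)^{-Q}&\text{if }Mt>1.
\end{cases}
\]
Multiply by $Mt^{1+\alpha}=M^{-\alpha}(Mt)^{1+\alpha}$ and sum over the dyadic values of $Mt$. The contribution to \eqref{eq:slice} is $\lesssim M^{-\alpha}(\Psi_1(k)+k^{-1-1/d})\lesssim M^{-\alpha}\Psi_1(k)$.

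\emph{The second term of \eqref{eq:ros}.} Let $F(t)=\|1\wedge(\bar V/t)\|_Q^Q$, and note that $F(t)\lesssim1$. We must show that $\sum_tt^{1+\alpha}F(t)\lesssim\Psi_{1+\alpha}(k)$. We apply Minkowski's inequality to $\bar V=\int_0^1G_u\,du$.

If $d\le2$, then $2/d+2/Q>1$, and \eqref{eq:G} gives $\|\bar V\|_Q\lesssim k^{-1/2}$. So $F(t)\lesssim1\wedge(kt^2)^{-Q/2}$, and the sum is $\lesssim k^{-(1+\alpha)/2}$.

If $d\ge3$, then $2/d+2/Q<1$. Split the integral at $u_0\in(0,1]$ into a lower part $\bar V_1$ and an upper part $\bar V_2$. With $\tau_0=1/(ku_0^2)$, \eqref{eq:G} gives
\[
\|\bar V_1\|_Q\lesssim u_0\tau_0^{1/d+1/Q},\qquad\|\bar V_2\|_1\lesssim u_0\tau_0^{1/d+1}.
\]
Also, $F(t)\lesssim\|\bar V_1/t\|_Q^Q+\|\bar V_2/t\|_1$. For $t\le k^{-1/d}$, choose $u_0=(tk^{1/d})^{d/(d-2)}$. Then $u_0\tau_0^{1/d}=t$, and $F(t)\lesssim\tau_0=(kt^2)^{-d/(d-2)}$. For $t>k^{-1/d}$, choose $u_0=1$. Then $\bar V_2=0$, and $F(t)\lesssim k^{-1}(k^{-1/d}/t)^Q$. Therefore
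\[
\sum_tt^{1+\alpha}F(t)\lesssim\int_0^{k^{-1/d}}t^\alpha\big(1\wedge(kt^2)^{-d/(d-2)}\big)\,dt+k^{-1-(1+\alpha)/d}.
\]
According as $1+\alpha$ is less than, equal to, or greater than $2d/(d-2)$, the right side has order $k^{-(1+\alpha)/2}$, $k^{-(1+\alpha)/2}\log(ek)$, or $k^{-1-(1+\alpha)/d}$. These are the three cases of \eqref{eq:psi} with $K=1+\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:pf-lower}

The upper bounds are Theorems~\ref{t:vote} and~\ref{t:avg}. For the lower bounds, we find points where $f>0$ and the classifier's score is strictly negative, so tie-breaking plays no role. Since $y_0\le0$, the averaging classifier predicts $-1$ whenever $\sum_iw_iY_i<0$ for the weights \eqref{eq:weights}. Lemma~\ref{l:labels} in Section~\ref{s:labels} gives a constant probability for such an event whenever the conditional mean is less than $c_1\|w\|$. Below, $\Lambda_0$ is the largest of the class constants required by the two constructions.

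\subsection{Errors Caused by Small Cells}

Take $h=1/\lceil\lambda\rceil$, $\mu=\mu_h$, and
\[
f(y)=\tfrac12\big(\|y\|/\sqrt d\big)^{d/\alpha}.
\]
Hypothesis~\ref{h:smooth} holds because $d/\alpha\ge\beta$. Hypothesis~\ref{h:margin} holds because $\mu_h$ has bounded density.

\begin{lemma}\label{l:geometry}
There is a constant $c_2\in(0,1/2]$ with the following property. Let $r\in(0,1]$ and $\rho=c_2hr/4$. Each piece contains a \emph{tip set} of relative volume $\gtrsim r^d$ and a \emph{face set} of relative volume $\gtrsim r$. For $x$ in either set, there is an event for the process $\Xi$ in \eqref{eq:cell} on which
\begin{equation}\label{eq:trap}
B(x,\rho)\subseteq Z_x\subseteq B(x,h/4),\qquad Z_x\cap S\subseteq B(x,C\rho).
\end{equation}
Its probability $p$ is at most $1/2$. On the tip set $p\gtrsim r$, and on the face set $p\gtrsim r^d$.
\end{lemma}

\begin{proof}
Require that no cut has offset at most $\rho$, and that each $W_j^\pm$ contains the normal of a cut with offset in $(c_2h/2,c_2h]$. Since $\lambda h\in[1/2,1]$, this has probability $\gtrsim1$ and at most $c_2$. For small $c_2$, Lemma~\ref{l:diam} gives the first two inclusions in \eqref{eq:trap}. In particular, $Z_x$ meets only the piece $z+h\Gamma$ containing $x$. The further cuts required below have offsets in $(\rho,2\rho]$, so they are independent of these requirements.

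Let $\zeta$ be the vertex of the piece with $(\zeta-z)^{(1)}=ah$. The tip set is the part of the piece within distance $\rho$ of $\zeta$. Its relative volume is $\gtrsim r^d$ by convexity. For $x$ in this set, require one cut in $W_1^-\times(\rho,2\rho]$, which has probability $\gtrsim r$. Call its normal $v$. For $y$ in the piece, the coordinates $(y-\zeta)^{(j)}$ with $j\ge2$ are nonnegative, and the sum of all $d$ coordinates is nonpositive. Hence $|y-\zeta|_*\le-2(y-\zeta)^{(1)}$. If also $y\in Z_x$, then \eqref{eq:caps} gives
\[
\tfrac14|y-\zeta|_*\le\langle y-\zeta,v\rangle\le\langle y-x,v\rangle+\rho\le3\rho .
\]
Thus $\|y-x\|\lesssim\rho$.

The face set consists of the points of the piece with $\sum_j(x-z)^{(j)}\ge ah-\rho$. Its relative volume is at least $1\wedge(\rho/(ah))\gtrsim r$. For $x$ in this set, require a cut in each of the $d$ sets $W_j^-\times(\rho,2\rho]$, which has probability $\gtrsim r^d$. If $x+y\in Z_x\cap S$, then $\sum_jy^{(j)}\le\rho$, and $-y^{(j)}\le2\rho+|y|_*/(4d)$ for each $j$. Therefore
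\[
|y|_*=\sum_jy^{(j)}+2\sum_j\big(0\vee(-y^{(j)})\big)\le(4d+1)\rho+\tfrac12|y|_*,
\]
so $\|y\|\lesssim\rho$.
\end{proof}

\begin{lemma}\label{l:piece}
There is a constant $c_3>0$ with the following property. Let $t\in(0,1]$ and $r\in[k^{-1/d},1]$. Consider a piece on which $f\le c_3t$, and let $\bar e$ be the average of $\Prob[g(x)=-1]$ over that piece.
\begin{enumerate}
\item[(i)] For the classifiers in Theorem~\ref{t:lower}(a), if $t\le(kr^d)^{-1/2}$, then $\bar e\gtrsim r^{d+K}$.
\item[(ii)] For averaging, if $Mr\ge1$ and $t\le r(kr^d)^{-1/2}$, then $\bar e\gtrsim r^d$.
\item[(iii)] For averaging, if $Mr^d\le1$ and $t\le M^{-1}(kr^d)^{-1/2}$, then $\bar e\gtrsim Mr^{d+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$ in the tip set for (i) and (ii), or in the face set for (iii). Let $J$ be the set of trees for which the event of Lemma~\ref{l:geometry} occurs. Then $|J|\sim\mathrm{Binomial}(M,p)$.

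The expected numbers of training points in $B(x,\rho)$ and $B(x,C\rho)$ are both of order $kr^d\ge1$. The smaller ball is therefore occupied with probability at least some $c>0$. By Markov's inequality, the larger ball contains more than $N:=C'kr^d$ points with probability at most $c/2$, for a suitable constant $C'$. Condition on features for which the smaller ball is occupied and the larger contains at most $N$ points. This event has probability at least $c/2$ and is independent of the partitions. Every leaf indexed by $J$ is now nonempty, and together these leaves contain at most $N$ points, all in the piece.

(i) With probability $p^K\gtrsim r^K$, the first $K$ trees belong to $J$. Each of their estimates, and also their normalized pooled sum, is then a convex combination of at most $N$ labels. Its weight vector has norm at least $N^{-1/2}$, and its mean is at most $c_3t<c_1N^{-1/2}$ for small $c_3$. By Lemma~\ref{l:labels}, the pooled sum is negative with probability at least $c_1$, and all $K$ trees vote $-1$ with probability at least $c_1^K$. Multiplying by the relative volume of the tip set proves (i).

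For (ii) and (iii), the weights \eqref{eq:weights} put total mass at least $|J|/M$ on at most $N$ points. Hence
\begin{equation}\label{eq:wlower}
\|w\|\ge\frac{|J|}{M\sqrt N}.
\end{equation}
Every $x\in S$ has $\|x\|\ge h/4\ge1/(8\lambda)$, so
\[
\sum_iw_if(X_i)\le f(x)\cdot\frac1M\sum_m(1+8\lambda D_x^m)^{d/\alpha}.
\]
Given $J$, each summand on the right has bounded expectation. For $m\in J$ this follows from \eqref{eq:trap}, and for $m\notin J$ it follows from Lemma~\ref{l:diam} and $p\le1/2$. Thus, with conditional probability at least $1/2$,
\begin{equation}\label{eq:meanupper}
\sum_iw_if(X_i)\le Cc_3t .
\end{equation}

(ii) Here $Mp\gtrsim1$, so the Paley--Zygmund inequality gives $\Prob[|J|\ge Mp/2]\gtrsim1$. On this event, \eqref{eq:wlower} gives $\|w\|\gtrsim r(kr^d)^{-1/2}\ge t$. For small $c_3$, \eqref{eq:meanupper} and Lemma~\ref{l:labels} yield an error probability $\gtrsim1$ on the tip set, whose relative volume is $\gtrsim r^d$.

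(iii) Here $\Prob[|J|\ge1]\gtrsim Mr^d$. On this event, $\|w\|\gtrsim M^{-1}(kr^d)^{-1/2}\ge t$. The same argument yields an error probability $\gtrsim Mr^d$ on the face set, whose relative volume is $\gtrsim r$.
\end{proof}

To pass from pieces to risk, suppose Lemma~\ref{l:piece} gives $\bar e\gtrsim\Phi(t)$ for a measurable function $\Phi:(0,1]\to[0,1]$. The condition $f(y)\le c_3t$ means $\|y\|\le R_t:=\sqrt d\,(2c_3t)^{\alpha/d}$. By decreasing $c_3$, we may assume $R_t\le1$. Let $S_t$ be the union of the pieces contained in $\{R_t/2\le\|y\|\le R_t\}$.

Since $h^{d/\alpha}\le\lambda^{-\beta}$, for $t\ge C\lambda^{-\beta}$ this shell contains $\gtrsim(R_t/h)^d$ whole cubes. So $\mu(S_t)\gtrsim t^\alpha$. Also, $x\in S_t$ implies $t\lesssim f(x)$. Fubini's theorem gives
\begin{equation}\label{eq:assemble}
\mathcal R(g)\gtrsim\int_0^1\!\!\int_{S_t}\Prob[g(x)=-1]\,d\mu(x)\,dt\gtrsim\int_{1\wedge C\lambda^{-\beta}}^1t^\alpha\Phi(t)\,dt .
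\end{equation}

\subsection{Errors Caused by Bias}

\begin{lemma}\label{l:bias}
Each classifier in Theorem~\ref{t:lower} has $\mathcal R(g)\gtrsim\lambda^{-\beta(1+\alpha)}$ for $n\ge C$.
\end{lemma}

\begin{proof}
Let $\theta=1/4$ for averaging, and $\theta=1/(4M)$ for the other two classifiers. We will choose constants $\varepsilon\in(0,1)$ and $k_0$ depending on $\theta$. Suppose first that $k\ge k_0$.

Take $\mu=\mu_h$, now with $h=1/\lceil\lambda/\varepsilon\rceil$, and put $\delta=h^\beta/2$. On the piece at $z$, let $|f|$ have the constant value $\delta\vee\frac12(\|z\|/\sqrt d)^{d/\alpha}$. Call the piece \emph{low} if this value is $\delta$. Every piece with $z\in[0,h^{\alpha\beta/d}]^d$ is low. Since $h^{\alpha\beta/d}\ge h$, the low pieces have total mass $\gtrsim h^{\alpha\beta}$. Make $f$ positive on each low piece independently with probability $\theta/3$, and negative on all remaining pieces.

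Every outcome belongs to the class, with constants independent of $\varepsilon$. For smoothness, a sign change alters $f$ by $h^\beta$, and distinct pieces are at least $h/2$ apart. For the margin condition, $\{|f|\le t\}$ is empty when $t<\delta$. Otherwise it consists of pieces with $\|z\|\lesssim t^{\alpha/d}$, whose total mass is $\lesssim t^\alpha$.

Fix $x$ in a low piece, and condition on that piece being positive. Let $\pi_m$ be the fraction of the training points in $Z_x^m$ that lie in positive pieces, with $\pi_m=1$ for an empty leaf. By Proposition~\ref{p:small}, there is a constant $\tau>0$, independent of $\varepsilon$, with $p_x(\tau\lambda^{-d})\le\theta/3$. A cell of mass greater than $\tau\lambda^{-d}$ is empty with probability at most $e^{-k\tau}$, and the piece containing $x$ accounts for at most a fraction $\varepsilon^d/\tau$ of its mass. Every other piece is positive with probability at most $\theta/3$. Hence
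\[
\E\pi_m\le\frac\theta3+e^{-k\tau}+\frac{\varepsilon^d}\tau+\frac\theta3\le\theta
\]
for small $\varepsilon$ and large $k_0$.

The mean of $f$ over the training points of a nonempty leaf is at most $\delta(2\pi_m-1)$. For averaging, Markov's inequality gives $M^{-1}\sum_m\pi_m<1/2$ with probability at least $1/2$, and then $\sum_iw_if(X_i)<0$. For the other classifiers, all $\pi_m<1/2$ with probability at least $1/2$, and then every $T_m$ has negative conditional mean. In either case, Lemma~\ref{l:labels} gives $\Prob[g(x)=-1]\gtrsim1$. Averaging over the signs,
\[
\mathcal R(g)\gtrsim\delta\,\theta\,h^{\alpha\beta}\gtrsim\lambda^{-\beta(1+\alpha)} .
\]

If $k<k_0$, then $\lambda\ge(n/k_0)^{1/d}$ is large. Parts (i) and (ii) of Lemma~\ref{l:piece} with $r=1$ allow $\Phi(t)=\mathbf 1_{t\le k^{-1/2}}$ in \eqref{eq:assemble}. This gives $\mathcal R(g)\gtrsim1$ for $n\ge C$.
\end{proof}

\subsection{Combining the Bounds}

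\begin{proof}[Proof of Theorem~\ref{t:lower}]
The part of the integral omitted from \eqref{eq:assemble} is $\lesssim\lambda^{-\beta(1+\alpha)}$. Adding Lemma~\ref{l:bias}, we obtain
\[
\mathcal R(g)\gtrsim\lambda^{-\beta(1+\alpha)}+\int_0^1t^\alpha\Phi(t)\,dt .
\]
For (a), apply Lemma~\ref{l:piece}(i) with $r^d=1\wedge(kt^2)^{-1}$. The integral is then exactly $\Psi_K(k)$.

For (b), Lemma~\ref{l:piece}(ii) with $r=1$ gives
\begin{equation}\label{eq:basic}
\mathcal R(g^{\rm avg})\gtrsim k^{-(1+\alpha)/2}.
\end{equation}
This proves (b) for $k\le2$, so assume $k>2$.

We next obtain the term $M^{-\alpha}\Psi_1(k)$. It is dominated by \eqref{eq:basic} if $\alpha<1+2/d$ or $M>\sqrt k$. Otherwise, apply Lemma~\ref{l:piece}(iii) with $r^d=(kM^2t^2)^{-1}$ for $(kM)^{-1/2}\le t\le1/M$. Substituting $u=Mt$,
\begin{equation}\label{eq:single}
\mathcal R(g^{\rm avg})\gtrsim M^{-\alpha}\int_{k^{-1/4}}^1u^\alpha(ku^2)^{-1-1/d}\,du\gtrsim M^{-\alpha}\Psi_1(k).
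\end{equation}

It remains to obtain $\Psi_{1+\alpha}(k)$. If $(d-2)\alpha<d+2$, this is \eqref{eq:basic}.

Suppose $(d-2)\alpha>d+2$, so that $\Psi_{1+\alpha}(k)\asymp k^{-1-(1+\alpha)/d}$. If $M<k^{1/d}$, this is $\lesssim M^{-\alpha}\Psi_1(k)$. If $M\ge k^{1/d}$, apply Lemma~\ref{l:piece}(ii) with $r=k^{-1/d}$. It gives $\Phi(t)=1/k$ for $t\le k^{-1/d}$, and the integral has the required order.

Finally, suppose $(d-2)\alpha=d+2$, so that $(1+\alpha)/2=d/(d-2)=1+(1+\alpha)/d$. If $M<k^{1/(2d)}$, then
\[
M^{-\alpha}\Psi_1(k)\gtrsim k^{\alpha/(2d)}k^{-(1+\alpha)/2}\gtrsim\Psi_{1+\alpha}(k).
\]
Otherwise, apply Lemma~\ref{l:piece}(ii) with $r\in[k^{-1/(2d)},1]$ and $t=r(kr^d)^{-1/2}$. It gives $\Phi(t)=(kt^2)^{-(1+\alpha)/2}$ for $k^{-1/2}\le t\le k^{-1/2+(d-2)/(4d)}$. The integral is $\gtrsim k^{-(1+\alpha)/2}\log k$, as required.
\end{proof}

\section{Lemma about Weighted Sums of Labels}\label{s:labels}

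The lower bounds use the following standard consequence of the fourth-moment method.

\begin{lemma}\label{l:labels}
There is an absolute constant $c_1>0$ with the following property. Let $Y_1,\dots,Y_n\in\{-1,1\}$ be independent with $|\E Y_i|\le1/2$. If a nonzero vector $w\in[0,\infty)^n$ satisfies $\sum_iw_i\E Y_i<c_1\|w\|$, then
\[
\Prob\Big[\sum_iw_iY_i<0\Big]\ge c_1 .
\]
For $K$ such vectors, all $K$ sums are negative with probability at least $c_1^K$.
\end{lemma}

\begin{proof}
Normalize $\|w\|=1$, and let $L=\sum_iw_i(Y_i-\E Y_i)$. Then $3/4\le\E L^2\le1$, and $\E L^4$ is bounded by an absolute constant. H\"older's inequality gives $\E L^2\le(\E|L|)^{2/3}(\E L^4)^{1/3}$. Since $\E L=0$, the negative part $L_-$ satisfies $\E L_-=\E|L|/2\ge c$ for an absolute $c\in(0,1]$. The Paley--Zygmund inequality gives $\Prob[L_-\ge c/2]\ge c^2/4$, which proves the first claim with $c_1=c^2/4$.

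The $K$ events are decreasing in the labels. Harris's inequality \cite{Harris} states that, under a product measure, an intersection of decreasing events has probability at least the product of their probabilities. This proves the second claim.
\end{proof}

\end{document}
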